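\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{cleveref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\Pk}{\mathrm{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\graph}{\operatorname{graph}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lin}{lin}
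\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmax}{argmax}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\crefname{assumption}{assumption}{assumptions}
\Crefname{assumption}{Assumption}{Assumptions}

\title{Rectifiability and generic stability of integrals of\\ definable convex-valued maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Mean demand in a large market, discontinuous estimating equations and mean fields with decision-dependent data are often integrals of tame set-valued maps. These maps need be neither gradients nor monotone, and their integrals against a general measure are not tame. We show that the integrals still have the measure-theoretic geometry of tame sets. Consider an integrand with compact convex values in $\R^d$ which is definable in an o-minimal structure, jointly in the sample and in a parameter ranging over a compact set. For every probability measure that integrates its envelope, the graph of the integral has an integer Hausdorff dimension $k$, is $k$-rectifiable, and has tangent planes almost everywhere. Its $k$-dimensional measure is bounded in terms of the integrand and the mean of the envelope only. If the integrand is outer semicontinuous in the parameter, the associated generalized equation has finitely many solutions for almost every affine perturbation if and only if $k\leq d$. In that case, for almost every right-hand side, the solution set is Lipschitz stable in Hausdorff distance under small uniform perturbations of the integral. If moreover the envelope is square integrable, the solutions computed from i.i.d.\ samples are asymptotically normal. No density or smoothness is required of the measure.
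\end{abstract}

\section{Introduction}

Many equilibrium and estimation problems ask for a parameter $\theta$ in a set $\Theta\subset\R^p$ such that
\begin{equation}\label{eq:GE}
v\in H_\mu(\theta):=\int_S G(\theta,s)\dd\mu(s),
\end{equation}
where $G:\Theta\times S\rightrightarrows\R^d$ and the integral is that of Aumann \cite{Aumann}. The set $G(\theta,s)$ may be the demand of a consumer of type $s$ at prices $\theta$ \cite{Trockel}, a discontinuous moment function \cite{PakesPollard}, or the update produced by an individual who reacts to a deployed model \cite{Perdomo}. The map $G$ is usually given by an explicit formula, while little is known about $\mu$.

Le \cite{Le} proved that, for jointly outer semicontinuous and uniformly integrable $G$, the graph of $H_\mu$ is stable in excess distance under weak convergence of $\mu$. Solutions of perturbed problems therefore accumulate only at solutions of \eqref{eq:GE}. This leaves open whether the latter are isolated, whether each of them is approximated, and how fast. The answers depend on the geometry of the graph of $H_\mu$. Rates and limit laws are usually obtained by assuming a regularity property of this graph at a solution \cite{PakesPollard,KingRockafellar,DDJ}, which is an assumption on the unknown measure.

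The geometry is well understood in two situations. The first is when $H_\mu$ is definable in an o-minimal structure. Its graph is then a finite union of manifolds, and almost every $v$ is a regular value \cite{Ioffe,DIL}. For tame integrands this covers finitely supported measures, with a complexity that grows with the support, and globally subanalytic data with a globally subanalytic density \cite{BLP}. The second is when convexity is available. Maximal monotone graphs are Lipschitz manifolds \cite{Minty}, and the subdifferential graph of a difference of convex functions on $\R^p$ has locally finite $p$-dimensional Minkowski content \cite{FPR}. Definability of the integrand has recently been used to control sampling errors under general measures \cite{TianRoyset,NWG}. Our concern is the shape of the limit object.

\bigskip

We assume that $G$ is definable with compact convex values and that $\Theta$ is compact. We assume nothing on $\mu$ beyond integrability of the envelope of $G$. \Cref{th:main} shows that the Hausdorff dimension $k$ of $\graph_\Theta H_\mu$ is an integer, that
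\[
0<\Hm^k(\graph_\Theta H_\mu)\leq C\Big(1+\int_S\sup_{\theta\in\Theta}\|G(\theta,s)\|\dd\mu(s)\Big)^k
\]
with $C$ independent of $\mu$, and that the graph is rectifiable and has a tangent plane at almost every point. For single-valued $G$ and $p=1$ these are classical properties of functions of bounded variation. In higher dimension we have no potential, monotonicity or Lipschitz estimate to work with.

\Cref{th:generic} draws the consequences for \eqref{eq:GE} when $G$ is outer semicontinuous in $\theta$. Solutions are finite in number for almost every affine perturbation exactly when $k\leq d$. This inequality holds, for instance, if $p\le d$ and $H_\mu$ is single-valued. It implies that, for almost every $v$, no solution is lost and no distant solution is created by a small uniform perturbation of $H_\mu$, with a Lipschitz estimate in both directions. These statements say nothing about a prescribed $v$, and the Lipschitz constant depends on $v$ and $\mu$. The bound on the average number of solutions depends on $\mu$ only through the mean envelope.

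\bigskip

The proof regards an integral of a definable map as a superposition of random cuts of $\Theta$, and studies the points where $k$ independent cuts meet. These points are numerous enough to control packings by balls of unequal radii. This step adapts the vertex-counting argument of Welzl for hyperplane arrangements (see \cite{ChazelleWelzl,Matousek}) and the Vitushkin--Ivanov inequalities (see \cite{YomdinComte}). For single-valued maps and equal radii, the packing bound already follows from Haussler's lemma \cite{Haussler,Matousek} and the bounds on VC density in \cite{ADHMS}. Unequal radii are needed for the differentiability statements. We then show that the cuts almost surely meet transversally outside a negligible set. This produces local coordinates, in the spirit of Minty's parameterization \cite{Minty}, in which the integral is differentiable almost everywhere.

\paragraph{Organization of the paper}
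\Cref{sec:prelims} collects the tools. \Cref{sec:main} states the two theorems, discusses their assumptions, derives the stability of generalized equations, and ends with the proof of \Cref{th:main}. \Cref{sec:applications} treats sampled equations, large markets and parameter-dependent laws.

\paragraph{Notation}
We write $\D(A,B):=\sup_{a\in A}\dist(a,B)$ and $\HH(A,B):=\max\{\D(A,B),\D(B,A)\}$, with $\D(\emptyset,B)=0$ and $\dist(a,\emptyset)=\infty$. We set $\|A\|:=\sup_{a\in A}\|a\|$ and $\graph_\Theta H:=\{(\theta,x):\theta\in\Theta,\ x\in H(\theta)\}$. The symbols $\Hm^k$, $\dim$, $|\cdot|$ and $B(z,r)$ stand for Hausdorff measure, Hausdorff dimension, Lebesgue outer measure and closed balls. The space $\R^0$ is a point. Measures are completed, so that projections of Borel sets are measurable.

\section{Preliminaries}\label{sec:prelims}

\subsection{On definable sets}

We fix an o-minimal expansion of the real field. The reader may take ``definable'' to mean ``semialgebraic''. For $W\subset\R^p\times\R^q$ we write $W(s):=\{\theta:(\theta,s)\in W\}$ and $W^\theta:=\{s:(\theta,s)\in W\}$. A \emph{definable family} is a collection of sections of one definable set. We use the following facts \cite{vdD}.
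\begin{enumerate}[label=(D\arabic*)]
\item\label{D1} A definable set is a finite disjoint union of $C^1$ cells. A cell is a locally closed $C^1$ submanifold, definably diffeomorphic to an open cube.
\item\label{D2} Definable maps do not increase dimension. The set of $s$ with $\dim W(s)=j$ is definable, and the part of $W$ above it has the dimension of this set plus $j$. If $A\subset M$ are definable and $M\neq\emptyset$, the boundary of $A$ relative to $M$ is empty or has dimension less than $\dim M$.
\item\label{D3} The members of a definable family have a bounded number of connected components. These components are path connected and form a definable family.
\item\label{D4} Definable maps with nonempty values have definable selections. The critical values of a definable $C^1$ map between definable manifolds form a set of dimension less than that of the target.
\end{enumerate}

\begin{lemma}[Decomposition of a measure]\label{lem:decomp}
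Let $\mathcal M_0,\dots,\mathcal M_q$ be classes of Borel subsets of $\R^q$ with $\R^q\in\mathcal M_q$, and let $\mu$ be a probability measure on $\R^q$. There is a countable Borel partition $(S_a)$ of $\R^q$ with the following property. Each $S_a$ is contained in some $M_a\in\mathcal M_{l_a}$, and $\mu_a:=\mu|_{S_a}$ vanishes on every member of $\mathcal M_l$ for $l<l_a$.
\end{lemma}

\begin{proof}
Let $R_l$ have maximal measure among countable unions of members of $\mathcal M_l$, with $R_q=\R^q$. Every member of $\mathcal M_l$ lies in $R_l$ up to a null set. Split each $R_l\setminus(R_0\cup\dots\cup R_{l-1})$ into countably many Borel sets contained in members of $\mathcal M_l$.
\end{proof}

\begin{lemma}[Parameters with positive mass]\label{lem:charged}
Let $W\subset\R^p\times\R^q$ be definable. There is a definable family $\mathcal W$ with the following property. Let $\mu$ be a probability measure on $\R^q$ and $\Sigma:=\{\theta:\mu(W^\theta)>0\}$. Then there is a Borel set $\widetilde W\subset W$ such that
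\begin{enumerate}
\item $\mu(\widetilde W^\theta)=\mu(W^\theta)$ for all $\theta$;
\item each $\widetilde W(s)$ belongs to $\mathcal W$ and is contained in $\Sigma$, and countably many of these sets cover $\Sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $\mathcal M_q:=\{\R^q\}$. Let $\mathcal M_{l-1}$ consist of the boundaries, relative to $M$, of the sets $W^\theta\cap M$ with $M\in\mathcal M_l$ and $\theta\in\R^p$. These are definable families that do not depend on $\mu$, and $\mathcal M_{-1}=\{\emptyset\}$ by \ref{D2}. Let $\mathcal W$ consist of $\emptyset$ and of the sets
\[
W(M,s):=\{\theta: s\text{ is interior to }W^\theta\cap M\text{ relative to }M\},
\qquad M\in\textstyle\bigcup_l\mathcal M_l,\ s\in M.
\]
Apply \Cref{lem:decomp} and put $S_a':=S_a\cap\supp\mu_a$. Define $\widetilde W(s):=W(M_a,s)$ for $s\in S'_a$, and $\widetilde W(s):=\emptyset$ on the remaining null set. The first item holds because $\mu_a$ does not charge the relative boundary of $W^\theta\cap M_a$.

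If $s\in S'_a$ and $\theta\in\widetilde W(s)$, then $W^\theta$ contains a neighborhood of $s$ in $M_a$, so $\theta\in\Sigma$. Conversely, if $\theta\in\Sigma$, then for some $a$ the relative interior of $W^\theta\cap M_a$ meets $S'_a$. It then meets any fixed countable dense subset of $S'_a$.
\end{proof}

\subsection{On packings and rectifiable sets}

For $E\subset\R^n$ and an integer $k\geq0$, define
\[
\Pk_k(E):=\sup\Big\{\sum_i r_i^k\ :\ z_i\in E,\ 0<r_i\leq1,\ \|z_i-z_{i'}\|>r_i+r_{i'}\text{ for }i\neq i'\Big\},
\]
where the families are finite. For $r\leq 1$, the set $E$ is covered by at most $\Pk_k(E)r^{-k}$ balls of radius $2r$. Hence $\Hm^k(E)\leq c_k\Pk_k(E)$. Besides the $5r$-covering lemma, we use the following results from \cite{Federer}. Here $\Psi$ maps an open subset $O$ of $\R^k$ to $\R^n$ and need not be continuous.
\begin{enumerate}[label=(G\arabic*)]
\item\label{G1} (Stepanov, \cite[3.1.9]{Federer}.) The map $\Psi$ is differentiable at almost every $w$ at which $\limsup_{w'\to w}\|\Psi(w')-\Psi(w)\|/\|w'-w\|$ is finite.
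\item\label{G2} (\cite[3.1.8, 3.2.3, 3.2.29]{Federer}.) The set $O'$ where $\Psi$ is differentiable is a countable union of sets on which $\Psi$ is Lipschitz. Hence $\Psi$ maps null subsets of $O'$ to $\Hm^k$-null sets, and countably many $k$-dimensional $C^1$ submanifolds cover $\Hm^k$-almost all of $\Psi(O')$. If $n=k$, the image of $\{w\in O':\det\nabla\Psi(w)=0\}$ is null.
\item\label{G3} (Eilenberg, \cite[2.10.25]{Federer}.) If $f$ is a $1$-Lipschitz map between Euclidean spaces, then $\int^*\Hm^i(E\cap f^{-1}(y))\dd\Hm^j(y)\leq c_{i,j}\Hm^{i+j}(E)$.
\end{enumerate}
We also use the elementary fact that $\Hm^i(E)=0$ implies $\Hm^{i+j}(E\times\R^j)=0$.

\subsection{Set-valued analysis}

For a nonempty compact convex set $K$, let $\sigma_K(u):=\max_{x\in K}\langle u,x\rangle$ and let $\lin K$ be the linear span of $K-K$. The Hausdorff distance between two such sets is the uniform distance between their support functions on the unit sphere. Let $s\mapsto K(s)$ be measurable and integrably bounded, with values of this kind. Its Aumann integral, the set of integrals of its selections, is nonempty, compact and convex, with support function $\int\sigma_{K(s)}\dd\mu(s)$ \cite{Aumann,CastaingValadier}. Applying this formula to $u$ and $-u$ shows that, for every linear subspace $L$,
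\begin{equation}\label{eq:lin}
\lin\int K\dd\mu\subset L\quad\Longleftrightarrow\quad \lin K(s)\subset L\ \text{ for $\mu$-almost every } s.
\end{equation}
A bounded map on a compact set is \emph{outer semicontinuous} if its graph is closed. By Fatou's lemma for support functions, this property passes from convex-valued integrands with an integrable envelope to their integrals.

\section{Main results}\label{sec:main}

We work in the following setting.

\begin{assumption}\label{ass:main}
\begin{enumerate}
\item[]
\item (Definability) The sets $\Theta\subset\R^p$ and $S\subset\R^q$ are nonempty and definable, and $\Theta$ is compact. The map $G:\Theta\times S\rightrightarrows\R^d$ has a definable graph and nonempty compact convex values.
\item (Integrability) The envelope $m(s):=1+\sup_{\theta\in\Theta}\|G(\theta,s)\|$ is finite, and $\mu$ is a Borel probability measure on $S$ with $\int_S m\dd\mu<\infty$.
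\end{enumerate}
\end{assumption}

The first theorem needs no continuity of any kind.

\begin{theorem}[Structure of the graph]\label{th:main}
Under \Cref{ass:main}, let $\Gamma:=\graph_\Theta H_\mu$ and $k:=\dim\Gamma$.
\begin{enumerate}
\item (Dimension) Each set $\Sigma_j:=\{\theta\in\Theta:\dim H_\mu(\theta)\geq j\}$, $0\le j\le d$, is a countable union of definable sets, and
\begin{equation}\label{eq:dim}
k=\max\{j+\dim\Sigma_j:\Sigma_j\neq\emptyset\}.
\end{equation}
In particular $k$ is an integer. Moreover, $k\leq\dim\graph_\Theta\sum_{l=1}^dG(\cdot,s_l)$ for some $s_1,\dots,s_d\in S$.
\item (Size) We have $\Hm^k(\Gamma)>0$ and $\Pk_k(\Gamma)\leq C\big(\int_S m\dd\mu\big)^k$, where $C$ depends only on $G$.
\item (Tangent planes) There are countably many $k$-dimensional $C^1$ submanifolds of $\R^{p+d}$ such that $\Hm^k$-almost every $z\in\Gamma$ lies on one of them, say $M$, with
\[
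\dist(z',M)=o(\|z'-z\|)\qquad\text{as }z'\to z,\ z'\in\Gamma.
\]
\item (Charts) There are countably many maps $\Psi=(\vartheta,\chi):O\to\Gamma$, with $O\subset\R^k$ open and $\vartheta:O\to\Theta$ continuous, such that $\Hm^k$-almost every point of $\Gamma$ is the image of a point of differentiability of one of them.
\end{enumerate}
\end{theorem}

\begin{remark}[On assumptions]\label{rem:assumptions}
The following examples delimit the result.
\begin{enumerate}
\item \emph{The integral is not tame.} Let $\Theta=[0,1]$, $S=[0,1]^2$ and $G(\theta,s)=\{(s_2-|\theta-s_1|)_+\}$. Every closed subset of $\Theta$ is the zero set of $H_\mu$ for some discrete $\mu$. With $G(\theta,s)=\{\one_{\{s_1\leq\theta\}}\}$ one obtains every distribution function on $[0,1]$.
\item \emph{Definability must be joint.} A continuous function on $[0,1]$ is a series of piecewise affine functions with summable uniform norms. It is thus the integral of a bounded map with semialgebraic sections $G(\cdot,s)$. Its graph can have any dimension in $[1,2]$.
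\item \emph{Convexity is needed.} If $G\equiv\{0,1\}$ and $\mu=\sum_{n\geq1}2\cdot3^{-n}\delta_n$, the Aumann integral is the Cantor set.
\item \emph{Integration can raise the dimension.} Let $\Theta=[-1,1]^2$, $S=\{1,2\}$ and $G(\theta,s)=\operatorname{Sign}(\theta_1)e_s$, where $\operatorname{Sign}(0)=[-1,1]$. Both sections have graphs of dimension $2$, while $k=3$ for the uniform measure. By item~1 of the theorem, the largest value of $k$ over all measures is always attained by a measure with at most $d$ atoms.
\end{enumerate}
\end{remark}

We turn to the equation \eqref{eq:GE}. For $H:\Theta\rightrightarrows\R^d$, let $H^{-1}(v):=\{\theta\in\Theta:v\in H(\theta)\}$.

\begin{theorem}[Generic finiteness and two-sided stability]\label{th:generic}
Under \Cref{ass:main}, suppose that $G(\cdot,s)$ is outer semicontinuous for every $s$. Let $H:=H_\mu$, $\Gamma:=\graph_\Theta H$ and $k:=\dim\Gamma$.

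If $k\leq d$, then $\int_{\R^d}\#H^{-1}(v)\dd v\leq C\big(\int_S m\dd\mu\big)^d$, where $C$ depends only on $G$. Furthermore, almost every $v\in\R^d$ has the following properties.
\begin{enumerate}
\item The set $H^{-1}(v)$ is finite, possibly empty. For each $\theta\in H^{-1}(v)$ there is a matrix $\Lambda_\theta$ such that
\begin{equation}\label{eq:expansion}
\theta'-\theta=\Lambda_\theta(v'-v)+o(\|v'-v\|)\qquad\text{as }(\theta',v')\to(\theta,v)\text{ in }\Gamma.
\end{equation}
\item There are $K,\delta_0>0$ such that, for every $\delta\in[0,\delta_0]$ and every bounded outer semicontinuous map $H':\Theta\rightrightarrows\R^d$ with nonempty convex values,
\begin{align}
\D(\graph_\Theta H',\Gamma)\leq\delta\quad&\Longrightarrow\quad\D\big(H'^{-1}(v),H^{-1}(v)\big)\leq K\delta,\label{eq:upper}\\
\sup_{\theta\in\Theta}\D\big(H(\theta),H'(\theta)\big)\leq\delta\quad&\Longrightarrow\quad\D\big(H^{-1}(v),H'^{-1}(v)\big)\leq K\delta.\label{eq:lower}
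\end{align}
\end{enumerate}

If $k>d$, then for almost every matrix $L\in\R^{d\times p}$, the inclusion $v\in H(\theta)+L\theta$ has uncountably many solutions for all $v$ in a set of positive measure.
\end{theorem}

Adding $L\theta$ to $G$ does not change $k$. The condition $k\leq d$ is therefore necessary and sufficient for finiteness under almost every affine perturbation. The first example of \Cref{rem:assumptions} shows that exceptional values of $v$ do occur.

\begin{proof}
The set $\Gamma$ is compact. Let $\Pi(\theta,x):=x$ and suppose first that $k\leq d$. The bound on the number of solutions follows from \ref{G3} and \Cref{th:main}. If $k<d$, then $\Pi(\Gamma)$ is compact and null, and both properties hold trivially outside it. Assume $k=d$ and discard three null sets of values $v$:
\begin{itemize}
\item the image under $\Pi$ of the exceptional sets in items 3 and 4 of \Cref{th:main};
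\item the critical values of $\Pi$ on the manifolds of item 3;
\item the points $\chi(w)$, where $(\vartheta,\chi)$ is a chart differentiable at $w$ and $\det\nabla\chi(w)=0$.
\end{itemize}
The last two sets are null by \ref{G2}. Fix a remaining $v$.

Let $\theta\in H^{-1}(v)$. The tangent space at $(\theta,v)$ of the manifold in item~3 has the form $\{(\Lambda_\theta x,x):x\in\R^d\}$. Thus, along $\Gamma$,
\[
\theta'-\theta-\Lambda_\theta(v'-v)=o(\|\theta'-\theta\|+\|v'-v\|).
\]
This gives $\|\theta'-\theta\|=O(\|v'-v\|)$ and then \eqref{eq:expansion}. Solutions are isolated, hence finite in number. By compactness of $\Gamma$ there are $K_0,\delta_0>0$ such that $\dist(\theta',H^{-1}(v))\leq K_0\|v'-v\|$ for all $(\theta',v')\in\Gamma$ with $\|v'-v\|\leq\delta_0$. This proves \eqref{eq:upper} with $K=K_0+1$.

For \eqref{eq:lower}, fix $\theta\in H^{-1}(v)$ and a chart through $(\theta,v)$ given by item~4. After an affine change of variable,
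\[
\chi(w)=v+w+o(\|w\|),\qquad\vartheta(w)=\theta+O(\|w\|).
\]
For small $\delta$ and $w\in B(0,2\delta)$, the point $v+w$ is within $\delta$ of $\chi(w)\in H(\vartheta(w))$. Hence
\[
R(w):=H'(\vartheta(w))\cap B(v+w,2\delta)
\]
is nonempty. It is convex, and $R$ has a closed graph because $\vartheta$ is continuous. By Kakutani's theorem, the map $w\mapsto v+w-R(w)$ has a fixed point in $B(0,2\delta)$. At this point $v\in H'(\vartheta(w))$ and $\|\vartheta(w)-\theta\|=O(\delta)$. As there are finitely many solutions, \eqref{eq:lower} follows.

Suppose now that $k>d$. By \Cref{th:main} there are a $k$-dimensional $C^1$ manifold $M$ and $z\in M$ such that $\Gamma\cap M$ has positive $\Hm^k$-measure in every neighborhood of $z$. The kernels of the maps $\Pi_L(\theta,x):=x+L\theta$ form a dense set of $p$-dimensional subspaces of $\R^{p+d}$. So $\Pi_L$ maps $T_zM$ onto $\R^d$ for some $L$, and hence for all $L$ outside a proper algebraic set. For such $L$, there are $C^1$ coordinates on $M$ near $z$ in which $\Pi_L$ is a projection $\R^k\to\R^d$. By Fubini's theorem, $\Gamma\cap\Pi_L^{-1}(v)$ has positive $\Hm^{k-d}$-measure for a set of $v$ of positive measure.
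\end{proof}

The next corollary complements \cite[Corollary~2]{Le} with the reverse excess and a rate. For a map $N:\Theta\rightrightarrows\R^d$ and a probability measure $\nu$ integrating $m$, set
\[
Z_\nu(v):=\{\theta\in\Theta: v\in H_\nu(\theta)+N(\theta)\},
\qquad
\Delta(\nu,\mu):=\sup_{\theta\in\Theta}\HH\big(H_\nu(\theta),H_\mu(\theta)\big).
\]

\begin{assumption}\label{ass:GE}
\Cref{ass:main} holds and each $G(\cdot,s)$ is outer semicontinuous. The map $N$ has a closed definable graph and convex values containing $0$. Finally, $\dim\graph_\Theta(H_\mu+N)\leq d$.
\end{assumption}

\begin{corollary}[Stochastic generalized equations]\label{cor:GE}
Under \Cref{ass:GE}, for almost every $v$ the set $Z_\mu(v)$ is finite, and there are $K,\delta_0>0$ such that
\[
\HH\big(Z_\nu(v),Z_\mu(v)\big)\leq K\Delta(\nu,\mu)\qquad\text{whenever }\Delta(\nu,\mu)\leq\delta_0.
\]
When $H_\mu$ is single-valued, two further statements hold.
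\begin{enumerate}
\item The dimension condition in \Cref{ass:GE} reduces to $\dim\graph_\Theta N\leq d$. It holds if $N\equiv\{0\}$ and $p\leq d$, and also if $p=d$, $\Theta$ is convex and $N$ is its normal cone $N_\Theta$.
\item Suppose that $G$ is locally bounded and jointly outer semicontinuous, that $\mu_n$ converges weakly to $\mu$, and that $m$ is uniformly integrable along $(\mu_n)$. Then $\Delta(\mu_n,\mu)\to0$, so $\HH(Z_{\mu_n}(v),Z_\mu(v))\to0$ for the same values of $v$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $R\in\N$, apply \Cref{th:generic} to the integrand $G+N_R$, where $N_R(\theta):=N(\theta)\cap B(0,R)$. If $\Delta(\nu,\mu)\leq1$ and $R\geq\|v\|+\int m\dd\mu$, replacing $N$ by $N_R$ changes neither $Z_\nu(v)$ nor $Z_\mu(v)$. This gives the estimate.

Let $H_\mu$ be single-valued. Formula \eqref{eq:dim} shows that $H_\mu+N_R$ and $N_R$ have graphs of the same dimension, and we take the union over $R$. The graph of $N_\Theta$ is a Lipschitz image of $\R^p$, through the projection onto $\Theta$. This proves item~1. Under the conditions of item~2, \cite[Theorem~1]{Le} states that $\D(\graph_\Theta H_{\mu_n},\graph_\Theta H_\mu)\to0$. Since $H_\mu$ is a uniformly continuous function, $\Delta(\mu_n,\mu)\to0$.
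\end{proof}

\paragraph{Proof of the main result}
We first study single-valued integrals $h(\theta)=\int g(\theta,s)\dd\mu(s)$, where $g:\R^p\times\R^q\to\R^n$ is bounded and definable. A map given on a smaller definable set is extended by $0$. After rescaling we may assume that $g$ has values in $[0,1]^n$. To $\omega=(s,l,t)$ we associate the \emph{cut}
\[
A_\omega:=\{\theta:g_l(\theta,s)>t\},\qquad Y_\omega:=\bd A_\omega .
\]
Let $\pi$ be the product of $\mu$ with the uniform laws on $\{1,\dots,n\}$ and on $(0,1)$. Then
\begin{equation}\label{eq:rho}
\rho(\theta,\theta'):=\int|\one_{A_\omega}(\theta)-\one_{A_\omega}(\theta')|\dd\pi(\omega)\geq\frac1n\|h(\theta)-h(\theta')\|.
\end{equation}

\begin{lemma}[Weighted packing]\label{lem:packing}
Let $g$ be bounded and definable, let $\mathcal W$ be a definable family of subsets of $\R^p$, and let $k\geq0$ be an integer. There is a constant $C$, independent of $\mu$, with the following property. For every $X\in\mathcal W$ with $\dim X\leq k$ and every finite family $(\theta_i,r_i,a_i)\in X\times(0,1]\times\R_+$,
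\[
\sum_ia_ir_i^k\leq C\max_J\sum_{i\in J}a_i .
\]
The maximum is over \emph{clusters}, that is, sets $J$ with $\|h(\theta_i)-h(\theta_{i'})\|\leq r_i+r_{i'}$ for all $i,i'\in J$. In particular $\Pk_k(h(X))\leq C$.
\end{lemma}

\begin{proof}
We first make the cuts continuous. Cells are locally closed, so by \ref{D1} the function $\one_{A_\omega}$ is a finite signed sum of indicators of closed sets that depend definably on $\omega$. For $\eta>0$, replace each indicator $\one_F$ in this sum by $\psi_F:=(1-\dist(\cdot,F)/\eta)_+$. Truncate the result from below by $1-\psi_{\R^p\setminus A_\omega}$ and from above by $\psi_{A_\omega}$. We obtain continuous functions $f_\eta(\cdot,\omega)$ with values in $[0,1]$, jointly definable in $(\theta,\omega,\eta)$. They converge pointwise to $\one_{A_\omega}$ as $\eta\to0$, and
\begin{equation}\label{eq:local}
f_\eta(\theta,\omega)=\one_{A_\omega}(\theta)\qquad\text{if }\dist(\theta,Y_\omega)\geq\eta .
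\end{equation}
The pseudometric $\rho_\eta(\theta,\theta'):=\int|f_\eta(\theta,\omega)-f_\eta(\theta',\omega)|\dd\pi(\omega)$ is continuous and converges pointwise to $\rho$.

Draw $\omega_1,\dots,\omega_{k+1}$ from $\pi$ and $t_1,\dots,t_{k+1}$ uniformly from $(0,1)$, all independently. Set
\[
X_0:=X,\qquad X_j:=\{\theta\in X_{j-1}:f_\eta(\theta,\omega_j)=t_j\}.
\]
A definable image of $X$ in $\R^{k+1}$ is null, so $X_{k+1}=\emptyset$ almost surely. By \ref{D3}, each $X_j$ has at most $b$ components, where $b$ depends only on $g$, $\mathcal W$ and $k$.

Fix $\theta\in X$ and $r>0$. Let $B_j:=\{\theta'\in X:\rho_\eta(\theta,\theta')\leq jr\}$ and
\[
\alpha_j:=\PP(X_j\cap B_j\neq\emptyset),\qquad\beta_j:=\PP(B_{k+1}\text{ contains a component of }X_j).
\]
Let $j\leq k$ and condition on the first $j$ draws. Suppose that there is $y\in X_j\cap B_j$ and that $B_{k+1}$ contains no component of $X_j$. Then a path in $X_j$ joins $y$ to a point outside $B_{k+1}$. Stop it at the first point $y'$ with $\rho_\eta(y,y')=r$. The stopped path lies in $B_{j+1}$. It meets $X_{j+1}$ whenever $t_{j+1}$ lies between $f_\eta(y,\omega_{j+1})$ and $f_\eta(y',\omega_{j+1})$, an event of probability $r$. Therefore $\alpha_{j+1}\geq r(\alpha_j-\beta_j)$. Since $\alpha_0=1$ and $\alpha_{k+1}=0$, we obtain
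\begin{equation}\label{eq:crossing}
r^k\leq\sum_{j=0}^kr^{k-j}\beta_j .
\end{equation}

Apply this with $\theta=\theta_i$ and $r=r_i/(2n(k+1))$, and write $B^i$ and $\beta^i_j$ for $B_{k+1}$ and $\beta_j$. If $B^i$ meets $B^{i'}$, then $\rho_\eta(\theta_i,\theta_{i'})\leq(r_i+r_{i'})/(2n)$. The family is finite, so for small $\eta$ this implies $\|h(\theta_i)-h(\theta_{i'})\|\leq r_i+r_{i'}$, by \eqref{eq:rho}. The indices $i$ for which $B^i$ contains a given component of $X_j$ thus form a cluster. Hence $\sum_ia_i\beta_j^i\leq b\max_J\sum_{i\in J}a_i$, and the lemma follows by summing \eqref{eq:crossing} with the weights $a_i$.
\end{proof}

In \eqref{eq:crossing}, only the term $j=k$ matters at small scales. This gives a criterion for null sets.

\begin{lemma}[Sets that avoid the vertices]\label{lem:null}
Let $p=k\geq1$ and $Q:=(0,1)^k$. Suppose that $g$ has values in $[0,1]^n$ and that its first $k$ coordinates equal $\theta$ for $\theta\in Q$. Let $E\subset Q$ be a Borel set with $E\cap Y_{\omega_1}\cap\dots\cap Y_{\omega_k}=\emptyset$ for $\pi^{\otimes k}$-almost every $(\omega_1,\dots,\omega_k)$. Then $\Hm^k(h(E))=0$.
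\end{lemma}

\begin{proof}
The set $h(E)$ is the graph of a Borel map, and it has finite $\Hm^k$-measure by \Cref{lem:packing}. By inner regularity we may assume that $E$ is compact. Let $X\subset Q$ be a closed cube containing $E$. Take $\theta_1,\dots,\theta_I\in E$ whose images under $h$ are more than $2\eps$ apart. Repeat the previous proof with $r_i=\eps$ and $\eta\leq\eps$ small. The sets $B^i$ are then disjoint, so \eqref{eq:crossing} gives
\[
I\eps^k\leq C\eps+C\,\PP\Big(X_k\cap\bigcup_iB^i\neq\emptyset\Big).
\]
For $l\leq k$ the cuts are traces of half-spaces on $Q$. By \eqref{eq:local}, $n\rho_\eta(\theta,\theta')\geq\|\theta-\theta'\|_\infty-2\eta$ on $X$ for small $\eta$. So $B^i$ lies within Euclidean distance $C\eps$ of $\theta_i$. Again by \eqref{eq:local}, a point of $X_k$ is within $\eta$ of each of $Y_{\omega_1},\dots,Y_{\omega_k}$. The last probability is thus at most
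\[
\PP\Big(\min_{\theta\in E}\max_{j\le k}\dist(\theta,Y_{\omega_j})\leq (C+1)\eps\Big).
\]
The minimum is almost surely positive, so this tends to $0$ with $\eps$. Hence $h(E)$ is covered by $o(\eps^{-k})$ balls of radius $2\eps$.
\end{proof}

\begin{proposition}[Differentiable reparameterization]\label{prop:charts}
Let $M\subset\R^p$ be a cell of dimension $k$, let $g$ be bounded and definable, and let $h=\int g(\cdot,s)\dd\mu(s)$. There are countably many continuous maps $T:O\to M$, with $O\subset\R^k$ open, and Borel sets $O'\subset O$, such that $h\circ T$ is differentiable at every point of $O'$ and
\[
\Hm^k\Big(h\Big(M\setminus\bigcup T(O')\Big)\Big)=0 .
\]
\end{proposition}

\begin{proof}
The case $k=0$ is trivial. By \ref{D1} we may assume that $M=Q=(0,1)^k$. After adding $\theta$ to the coordinates of $g$, we are in the setting of \Cref{lem:null}.

\emph{Step 1: the cuts meet transversally.}
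Apply \Cref{lem:decomp} to $\pi$, with $\mathcal M_l$ the class of all $C^1$ cells of dimension $l$. Then $\pi=\sum_a\pi_a$, where $\pi_a\ne 0$ is carried by a cell $M_a$ and vanishes on definable sets of smaller dimension. By \ref{D2} and Fubini's theorem, a product of measures $\pi_a$ likewise vanishes on lower-dimensional definable subsets of the product of the cells $M_a$.

Partition $\{(\omega,\theta)\in M_a\times Q:\theta\in Y_\omega\}$ into finitely many cells $c$. By \ref{D2}, $\dim c\leq\dim M_a+k-1$. Let $c^\circ$ be the open part of $c$ where the projection to $Q$ is a submersion. Let $Q_0$ be the union, over all $a$ and $c$, of the projections of $c\setminus c^\circ$. By \ref{D4}, it is a countable union of definable sets of dimension less than $k$. So $\Hm^k(h(Q_0))=0$ by \Cref{lem:packing}.

Fix indices $a_1,\dots,a_k$ and cells $c_1,\dots,c_k$ over them, and let $\bpi:=\pi_{a_1}\otimes\dots\otimes\pi_{a_k}$. The set
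\[
\mathcal I:=\{(\bom,\theta):(\omega_i,\theta)\in c_i^\circ\text{ for }i=1,\dots,k\}
\]
is a fiber product of submersions. It is therefore a $C^1$ manifold, of dimension
\[
k+\sum_i(\dim c_i-k)\leq\sum_i\dim M_{a_i}.
\]
By \ref{D4}, $\bpi$-almost every $\bom$ is a regular value of the projection $\mathcal I\to\prod_iM_{a_i}$.

Consider a regular point of this projection. The dimensions above must be equal, and the differential is bijective. Each $c_i$ is thus a hypersurface of $M_{a_i}\times Q$, locally the zero set of a definable $C^1$ submersion $\phi_i(\omega_i,\theta)$. We have $\nabla_\omega\phi_i\neq0$ by the definition of $c_i^\circ$. The vectors $\nabla_\theta\phi_i$ are independent because the differential is injective. After a linear change of the variable $\theta$, we can find definable open neighborhoods $V_i\subset M_{a_i}$ and an open ball $\Omega$ on which
\begin{equation}\label{eq:box}
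\nabla_\omega\phi_i\neq0,\qquad\|\nabla_\theta\phi_i-e_i\|_1\leq\tfrac12,
\end{equation}
and $\phi_i=0$ on $c_i\cap(V_i\times\Omega)$. Countably many such boxes $V_1\times\dots\times V_k\times\Omega$ cover the regular points of all the manifolds $\mathcal I$. We build one map $T$ for each box.

\emph{Step 2: the coordinates.}
For $\theta\in\Omega$ define
\[
F_i(\theta):=\pi_{a_i}\{\omega\in V_i:\phi_i(\omega,\theta)>0\},\qquad U(\theta):=\theta+F(\theta).
\]
By \eqref{eq:box}, the set $\{\omega\in V_i:\phi_i(\omega,\theta)=0\}$ is lower dimensional, hence $\pi_{a_i}$-null. So $U$ is continuous. Also by \eqref{eq:box},
\begin{equation}\label{eq:monotone}
\theta'_i-\theta_i=\|\theta'-\theta\|_\infty>0\quad\Longrightarrow\quad\phi_i(\omega,\theta')>\phi_i(\omega,\theta)\ \text{ for all }\omega\in V_i .
\end{equation}
Hence $U$ is injective. By invariance of domain, $O:=U(\Omega)$ is open and $T:=U^{-1}$ is a homeomorphism from $O$ to $\Omega$.

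\emph{Step 3: $h\circ T$ is differentiable almost everywhere.}
The map $U$ is itself the integral of a bounded definable map, with respect to the normalized measure $\bpi$. The sets $Y_\omega\cap\Omega$ form a definable family of dimension at most $k-1$. By \Cref{lem:packing},
\begin{equation}\label{eq:Ypack}
\Pk_{k-1}\big(U(Y_\omega\cap\Omega)\big)\leq C\qquad\text{for all }\omega.
\end{equation}
Let $O_\infty$ be the set of $w\in O$ where the upper limit in \ref{G1}, for the map $h\circ T$, is infinite. Fix $t>0$. For each $w\in O_\infty$ choose $w'$, with $r:=\|w'-w\|\leq1$ and $B(w,r)\subset O$, such that $\|h(Tw')-h(Tw)\|>tr$. Select disjoint balls $B(w_i,2r_i)$ whose fivefold dilations cover $O_\infty$.

By \eqref{eq:rho}, the cut $A_\omega$ separates $Tw_i$ from $Tw_i'$ with probability at least $tr_i/n$. When it does, $Y_\omega$ meets the connected set $T(B(w_i,r_i))$, so $U(Y_\omega\cap\Omega)$ has a point in $B(w_i,r_i)$. For fixed $\omega$, these points are at mutual distances greater than $r_i+r_{i'}$. Integrating \eqref{eq:Ypack} therefore gives
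\[
\sum_i\frac{tr_i}{n}\,r_i^{k-1}\leq C .
\]
Thus $|O_\infty|\leq C'/t$ for all $t$, and $|O_\infty|=0$. By \ref{G1}, $h\circ T$ is differentiable on a Borel set $O'\subset O$ of full measure.

\emph{Step 4: the vertices are absolutely continuous in these coordinates.}
Let $V:=\prod_iV_i$ and $\phi:=(\phi_1,\dots,\phi_k)$. For $\bom\in V$, the map $\phi(\bom,\cdot)$ is injective on $\Omega$ by \eqref{eq:monotone}. All principal minors of its Jacobian matrix are positive by \eqref{eq:box}. It has at most one zero, which depends continuously on $\bom$ on the open set where it exists. Let $\lambda$ be the image of $\bpi$, restricted to that set, under the map which sends $\bom$ to this zero. We claim that
\begin{equation}\label{eq:ac}
\lambda(E)\leq|U(E)|\qquad\text{for every Borel set }E\subset\Omega .
\end{equation}
Let $\zeta_\eta$ be a nondecreasing $C^1$ function, equal to $0$ on $(-\infty,-\eta]$ and to $1$ on $[\eta,\infty)$. Set
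\[
F_i^\eta(\theta):=\int_{V_i}\zeta_\eta(\phi_i(\omega,\theta))\dd\pi_{a_i}(\omega),\qquad U^\eta(\theta):=\theta+F^\eta(\theta).
\]
The map $U^\eta$ is $C^1$, and it is injective by \eqref{eq:monotone}. Dominated convergence gives $U^\eta(\theta_\eta)\to U(\theta)$ whenever $\eta\to0$ and $\theta_\eta\to\theta\in\Omega$. So $U^\eta\to U$ locally uniformly. By multilinearity in the rows, each principal minor of $\nabla F^\eta$ is an integral of nonnegative multiples of the same minor of $\nabla_\theta\phi$. Since $\det\nabla U^\eta$ is one plus the sum of these minors,
\[
\det\nabla U^\eta\geq\det\nabla F^\eta=\int_V\prod_i\zeta_\eta'(\phi_i)\,\det\nabla_\theta\phi\dd\bpi .
\]
Let $D$ be open with compact closure in $\Omega$. Integrating over $D$ and changing variables on both sides gives
\[
|U^\eta(D)|\geq\int_V\Big(\int_{\phi(\bom,D)}\prod_i\zeta'_\eta(t_i)\dd t\Big)\dd\bpi(\bom).
\]
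If $0$ belongs to the open set $\phi(\bom,D)$, the inner integral equals $1$ for small $\eta$. Fatou's lemma yields $\lambda(D)\leq\liminf_{\eta\to0}|U^\eta(D)|\leq|U(\overline D)|$. Letting $\overline D$ decrease to a compact set proves \eqref{eq:ac} for compact sets, and inner regularity gives the general case. In particular $\lambda(\Omega\setminus T(O'))=0$.

\emph{Step 5: conclusion.}
Let $E$ be the complement in $Q$ of $Q_0$ and of all the sets $T(O')$. It is a Borel set. The measure $\pi^{\otimes k}$ is the sum of the countably many measures $\bpi$. Fix one of them. By Step~1, for $\bpi$-almost every $\bom$, any $\theta\in E\cap Y_{\omega_1}\cap\dots\cap Y_{\omega_k}$ gives a regular point $(\bom,\theta)$ of some $\mathcal I$. Then $\theta$ is the zero of $\phi(\bom,\cdot)$ in one of the boxes. By Step~4, this zero lies in $E$ only for a null set of $\bom$. So \Cref{lem:null} applies and $\Hm^k(h(E))=0$.
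\end{proof}

It remains to pass to set-valued integrands.

\begin{proof}[Proof of \Cref{th:main}]
Replace $G$ by $G/m$ and $\mu$ by $m\mu/\int m\dd\mu$. This divides $H_\mu$ by $\int m\dd\mu\geq1$. We may therefore assume that $\|G\|\leq1$, and look for a packing bound independent of $\mu$. Write $H:=H_\mu$.

\emph{Step 1: sampling the directions of $H(\theta)$.}
We construct definable sets $W_j\subset\Theta\times S^j$, and on $W_j$ definable orthonormal vectors $u_1,\dots,u_j$ with span $L_j$. The vector $u_l$ depends only on $(\theta,s_1,\dots,s_l)$. Start with $W_0:=\Theta$ and $L_0:=\{0\}$. Let
\[
W_{j+1}:=\{(\theta,\bs,s):(\theta,\bs)\in W_j,\ \lin G(\theta,s)\not\subset L_j(\theta,\bs)\},
\]
and use \ref{D4} to choose a unit vector $u_{j+1}\in L_j+\lin G(\theta,s)$ orthogonal to $L_j$. For $(\theta,\bs)\in W_j$ and $1\le l\leq j+1$, put
\[
\tau_l(\theta,\bs):=\mu\{s:(\theta,s_1,\dots,s_{l-1},s)\in W_l\}.
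\]
Note that $\tau_{d+1}=0$. Let $g$ be a definable selection of $G$ and $h$ its integral. The difference between $g(\theta,s)$ and any other selection has norm at most $2$, and it lies in $L_{l-1}$ outside a set of measure $\tau_l$. Hence
\begin{equation}\label{eq:widths}
\dist\big(x-h(\theta),L_{l-1}\big)\leq2\tau_l\qquad\text{for all }x\in H(\theta).
\end{equation}

We claim that $\Sigma_j=\{\theta:\mu^{\otimes j}(W_j^\theta)>0\}$. If the measure is positive, then by \eqref{eq:lin} some $\bs\in W_j^\theta$ has $\lin G(\theta,s_l)\subset\lin H(\theta)$ for all $l$, and so $L_j\subset\lin H(\theta)$. Conversely, if $\dim H(\theta)\geq j$, then by \eqref{eq:lin} each of $\tau_1,\dots,\tau_j$ is positive wherever it is defined at $\theta$.

By \Cref{lem:charged}, $\Sigma_j$ is a countable union of definable sets $\widetilde W_j(\bs)\subset W_j(\bs)$. From now on, let $k$ denote the right-hand side of \eqref{eq:dim}. Choose $j$ attaining the maximum and $\bs$ with $\dim\widetilde W_j(\bs)=k-j$. Above this set, both $H$ and $\sum_{l\leq j}G(\cdot,s_l)$ have values of dimension at least $j$. This gives $\Hm^k(\Gamma)>0$ by \ref{G3}. It also gives the last assertion of item~1, with arbitrary $s_{j+1},\dots,s_d$. The next step shows that $\Pk_k(\Gamma)$ is bounded, which completes items 1 and 2.

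\emph{Step 2: the packing bound.}
Let $\kappa:=2d+11$. It suffices to bound $\sum_ir_i^k$ for finitely many points $z_i=(\theta_i,x_i)\in\Gamma$ and radii $r_i\leq1$ with $\|z_i-z_{i'}\|>\kappa(r_i+r_{i'})$. For $\bs\in S^j$, write $\tau^i_l:=\tau_l(\theta_i,\bs)$ and
\[
I_j(\bs):=\{i:(\theta_i,\bs)\in W_j,\ \ \tau^i_l>4r_i\text{ for }l\leq j,\ \ \tau^i_{j+1}\leq4r_i\}.
\]
Fix $i$ and draw $s_1,s_2,\dots$ successively, each $s_l$ from $\mu$ conditioned on $(\theta_i,s_1,\dots,s_l)\in W_l$. Stop before drawing $s_l$ as soon as $\tau_l^i\leq4r_i$. At most $d$ draws are made. The probability of exactly $j$ draws is $\int\one_{\{i\in I_j(\bs)\}}(\tau_1^i\cdots\tau^i_j)^{-1}\dd\mu^{\otimes j}(\bs)$. These probabilities add up to one, so
\begin{equation}\label{eq:identity}
\sum_ir_i^k=\sum_{j=0}^d\int\sum_{i\in I_j(\bs)}a_i\,r_i^{k-j}\dd\mu^{\otimes j}(\bs),
\qquad a_i:=\frac{r_i^j}{\tau^i_1\cdots\tau^i_j}.
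\end{equation}
Terms with $\Sigma_j=\emptyset$ vanish. For the others and for almost every $\bs$, the points $\theta_i$ with $i\in I_j(\bs)$ lie in $\widetilde W_j(\bs)$. This set has dimension at most $k-j$ and belongs to a definable family that does not depend on $\mu$. For $j=0$ it is $\Theta$. The map
\begin{equation}\label{eq:data}
\theta\mapsto\big(\theta,\ h(\theta),\ u_1,\dots,u_j,\ \tau_1,\dots,\tau_j\big)
\end{equation}
is the integral of a fixed bounded definable map with respect to $\delta_{\bs}\otimes\mu$. By \Cref{lem:packing}, it remains to bound $\sum_{i\in J}a_i$ for a cluster $J\subset I_j(\bs)$ of the map \eqref{eq:data}.

Let $\bar\tau_l$ be the value of $\tau_l^i$ at an index of $J$ with smallest radius. For $i\in J$ and $l\leq j$ we have $|\tau^i_l-\bar\tau_l|\leq2r_i\leq\tau_l^i/2$. Hence
\[
\tfrac23\bar\tau_l\leq\tau_l^i\leq2\bar\tau_l,\qquad r_i\leq\tfrac12\bar\tau_l .
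\]
Let $t_i\in\R^j$ have coordinates $t_{i,l}:=\langle x_i-h(\theta_i),u_l(\theta_i,\bs)\rangle$. By \eqref{eq:widths},
\[
|t_{i,l}|\leq2\tau_l^i\leq2,\qquad\Big\|x_i-h(\theta_i)-\sum_{l\le j}t_{i,l}\,u_l(\theta_i,\bs)\Big\|\leq8r_i .
\]
Since $J$ is a cluster, $\|z_i-z_{i'}\|\leq\|t_i-t_{i'}\|+(2d+10)(r_i+r_{i'})$ for $i,i'\in J$. By the choice of $\kappa$, the balls $B(t_i,r_i)$ are disjoint. They lie in $\prod_l[-5\bar\tau_l,5\bar\tau_l]$. Comparing volumes gives $\sum_{i\in J}r_i^j\leq C_d\,\bar\tau_1\cdots\bar\tau_j$, and for $j=0$ the cluster is a singleton. Thus $\sum_{i\in J}a_i\leq(3/2)^dC_d$, and \eqref{eq:identity} is bounded independently of $\mu$.

\emph{Step 3: charts.}
For $y\in\mathbb Q^d$, let $g_y(\theta,s)$ be the projection of $y$ onto $G(\theta,s)$, and let $h_y(\theta)\in H(\theta)$ be its integral. For rational $u$ and $n\geq1$ we have $\langle u,g_{nu}\rangle\geq\sigma_G(u)-1/(2n)$. So the convex hull of the points $h_y(\theta)$ is dense in $H(\theta)$, and it contains the relative interior of $H(\theta)$.

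Cover each $\Sigma_j$ by countably many cells contained in it. Consider the countably many triples $(j,M,\mathbf y)$, where $M$ is one of these cells and $\mathbf y=(y_0,\dots,y_j)$. For each triple, set
\[
\bh(\theta):=\big(\theta,h_{y_0}(\theta),\dots,h_{y_j}(\theta)\big),
\qquad
\Phi(\theta,x_0,\dots,x_j,t):=\Big(\theta,\ x_0+\sum_{l=1}^jt_l(x_l-x_0)\Big).
\]
Let $R\subset M$ be the Borel set where $\dim H(\theta)=j$ and the points $h_{y_l}(\theta)$ are affinely independent. The sets $R$ cover $\Theta$, and $\{\theta\}\times H(\theta)\subset\Phi(\{\bh(\theta)\}\times\R^j)$ for $\theta\in R$.

If $\dim M<k-j$, set $E:=M$. Otherwise apply \Cref{prop:charts} to $\bh$ on $M$ and set $E:=M\setminus\bigcup T(O')$. In both cases $\Hm^{k-j}(\bh(E))=0$, by \Cref{lem:packing} in the first one. As $\Phi$ is locally Lipschitz, the part of $\Gamma$ above $E\cap R$ is $\Hm^k$-null. We discard it for every triple. For each map $T$, define
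\[
\Psi(w,t):=\Phi\big(\bh(Tw),t\big),\qquad(w,t)\in O\times\R^j .
\]
This map is differentiable at every point of $O'\times\R^j$, and its first component is continuous. By convexity it takes values in $\Gamma$ when $t$ lies in the open standard simplex. These restrictions are our charts.

Let $\Gamma'$ be the Borel set of $(\theta,x)\in\Gamma$ such that $x$ lies in no relatively open simplex of dimension $\dim H(\theta)$ with vertices among the $h_y(\theta)$. Every point of $\Gamma\setminus\Gamma'$ that was not discarded is the image of a differentiability point of a chart. If $\dim H(\theta)=j$, Carath\'eodory's theorem shows that the section of $\Gamma'$ at $\theta$ lies in the relative boundary of $H(\theta)$ and in countably many simplices of smaller dimension. It is therefore $\Hm^j$-null. By Fubini's theorem,
\[
\{(w,t)\in O'\times\R^j:\ Tw\in R,\ \Psi(w,t)\in\Gamma'\}
\]
is null, and by \ref{G2} its image under $\Psi$ is $\Hm^k$-null. These images cover the part of $\Gamma'$ that was not discarded. This proves item~4.

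\emph{Step 4: tangent planes.}
If $k=0$, then $\Gamma$ is finite. Let $k\geq1$. By item~4 and \ref{G2}, almost all of $\Gamma$ is covered by countably many $k$-dimensional $C^1$ submanifolds. Each of them is a countable union of compact sets. Let $M_0$ be one of these sets. Consider the balls $B(y,\dist(y,M_0)/10)$ with $y\in\Gamma$ and $0<\dist(y,M_0)\leq1$. Select disjoint balls $B(y_i,r_i)$ among them whose fivefold dilations cover all the centers. By Step~2, $\sum_ir_i^k<\infty$.

Fix $\eps>0$. Suppose that $z\in M_0$ is a limit of points $y\in\Gamma\setminus\{z\}$ with $\dist(y,M_0)\geq\eps\|y-z\|$. If such a point lies in $B(y_i,5r_i)$, then $5r_i\leq\dist(y,M_0)\leq15r_i$. Hence $z\in B(y_i,(5+15/\eps)r_i)$, and this occurs for arbitrarily small $r_i$. Since $\sum_ir_i^k<\infty$, the points that lie in infinitely many of these balls form an $\Hm^k$-null set. Letting $\eps\to0$ along a sequence proves item~3.
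\end{proof}

\section{Applications to estimation and equilibrium problems}\label{sec:applications}

Discontinuous single-valued integrands enter our setting as follows. Let $\Theta\subset\R^p$ be compact and definable. Let $g:\Theta\times S\to\R^p$ be definable, with $\sup_\theta\|g(\theta,\cdot)\|$ finite and $\mu$-integrable, and suppose that
\begin{equation}\label{eq:ascont}
\text{for each }\theta\in\Theta,\quad g(\cdot,s)\text{ is continuous at }\theta\text{ for $\mu$-almost every }s .
\end{equation}
Let $G(\theta,s)$ be the convex hull of the limits of $g(\theta_n,s)$ along sequences $\theta_n\to\theta$. This map is definable and outer semicontinuous in $\theta$, and $H_\mu(\theta)=\{\int g(\theta,s)\dd\mu(s)\}$. By \Cref{cor:GE}, \Cref{ass:GE} holds for $N\equiv\{0\}$, and for $N=N_\Theta$ if $\Theta$ is convex.

\subsection{Limit laws for sampled equations}

Let $\mu_n$ be the empirical measure of $n$ independent samples from $\mu$. A definable family $\mathcal G$ of real functions is a VC-subgraph class \cite[Chapter~5]{vdD}. So there is $C$ such that every subfamily $\mathcal G'$ with a Borel parameter set and an envelope $F$ satisfies
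\begin{equation}\label{eq:maximal}
\E\sup_{f\in\mathcal G'}\Big|\int f\dd(\mu_n-\mu)\Big|\leq\frac{C\|F\|_{L^2(\mu)}}{\sqrt n};
\end{equation}
see \cite[Theorems~2.6.7 and 2.14.1]{vdVW}. Given \eqref{eq:expansion}, the next argument is the usual delta method, as in \cite{PakesPollard,KingRockafellar}.

\begin{corollary}[Asymptotic normality]\label{cor:clt}
Under \Cref{ass:GE}, suppose that $\int m^2\dd\mu<\infty$, and let $g$ be a definable selection of $G$. For almost every $v$ there are matrices $\Lambda_\theta$, $\theta\in Z_\mu(v)$, such that
\[
\sqrt n\;\HH\Big(Z_{\mu_n}(v),\ \Big\{\theta-\Lambda_\theta\int g(\theta,\cdot)\dd(\mu_n-\mu)\ :\ \theta\in Z_\mu(v)\Big\}\Big)\xrightarrow[n\to\infty]{}0
\]
in probability. Thus every solution is approached by sample solutions, and all of these have the same centered Gaussian limit law at scale $n^{-1/2}$. This law may be degenerate.
\end{corollary}

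\begin{proof}
Applying \eqref{eq:maximal} to support functions gives $\Delta(\mu_n,\mu)=O_\PP(n^{-1/2})$. By \Cref{cor:GE}, $\HH(Z_{\mu_n}(v),Z_\mu(v))=O_\PP(n^{-1/2})$. As in the proof of that corollary, we may replace $N$ by $N_R$. Fix $\theta\in Z_\mu(v)$ and let $\Lambda$ be the matrix in \eqref{eq:expansion} for the map $H_\mu+N_R$.

Take $\theta'=\theta$ in \eqref{eq:expansion} and let $v'$ tend to $v$ along segments of the convex set $H_\mu(\theta)+N_R(\theta)$. This shows that $\Lambda$ vanishes on $\lin H_\mu(\theta)$. By \eqref{eq:lin}, $\Lambda G(\theta,s)=\{\psi(s)\}$ for almost every $s$, where $\psi:=\Lambda g(\theta,\cdot)$. By outer semicontinuity and dominated convergence, the functions
\[
b_n(s):=\sup\big\{\|\Lambda x-\psi(s)\|:x\in G(\theta',s),\ \|\theta'-\theta\|\leq n^{-1/4}\big\}
\]
satisfy $\eps_n:=\|b_n\|_{L^2(\mu)}+1/n\to0$. For $\|\theta'-\theta\|\leq n^{-1/4}$, the convex sets
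\[
\{(\eps_nx,\ \Lambda x-\psi(s)):x\in G(\theta',s)\}
\]
have the envelope $\eps_nm+b_n$, and their support functions belong to one definable family. By \eqref{eq:maximal}, their integrals for $\mu_n$ and $\mu$ are at Hausdorff distance $O_\PP(\eps_nn^{-1/2})$, uniformly in $\theta'$.

Let $\theta'\in Z_{\mu_n}(v)$ be within $n^{-1/4}$ of $\theta$. Write $v=x+y$ with $x\in H_{\mu_n}(\theta')$ and $y\in N_R(\theta')$. We obtain $x'\in H_\mu(\theta')$ such that, uniformly in $\theta'$,
\[
x'-x=O_\PP(n^{-1/2}),\qquad\Lambda(x'-x)=-\int\psi\dd(\mu_n-\mu)+o_\PP(n^{-1/2}).
\]
It remains to apply \eqref{eq:expansion} with $v'=x'+y$.
\end{proof}

In the method of simulated moments \cite{PakesPollard}, $g(\theta,s)$ is the vector of statistics that a simulator produces from the noise $s$, and $v$ is the target. Discrete choices make $g$ discontinuous, and it is not a gradient in general. Consider a definable simulator with as many moments as parameters, with a square-integrable envelope, and satisfying \eqref{eq:ascont}. For almost every target, \Cref{cor:clt} gives the limit law of the simulation error, the sample equation being understood for the convexified map $G$. No differentiability or rank condition on the mean of $g$ is needed.

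\subsection{Equilibrium prices in large markets}

Consider $d$ goods with prices in a compact definable set $\Theta\subset\R^d$. A consumer of type $s$ chooses a bundle $x$ in a nonempty compact set $X(s)\subset\R^d$, which may be finite. The utility of $x$ is $u(x,\langle\theta,x\rangle,s)$, where the second argument is the payment. Assume that $X$ and $u$ are definable, that $u(\cdot,\cdot,s)$ is continuous, and that $\|X(\cdot)\|$ is integrable for the distribution $\mu$ of types. Set
\[
G(\theta,s):=\conv\argmax_{x\in X(s)}u(x,\langle\theta,x\rangle,s).
\]
This map is definable, and it is outer semicontinuous in $\theta$ by Berge's theorem. The set $H_\mu(\theta)$ is the mean demand when consumers of one type may be split among their optimal bundles. The price $\theta$ clears the supply $v$ exactly when \eqref{eq:GE} holds. Because of income effects, $H_\mu$ need be neither monotone nor a gradient.

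\begin{corollary}[Determinacy of prices]\label{cor:market}
Suppose that, at each price in $\Theta$, $\mu$-almost every type has a unique optimal bundle. Then almost every supply $v$ is cleared by finitely many prices in $\Theta$, and the set of these prices satisfies the two-sided estimate of \Cref{cor:GE}. If $\|X(\cdot)\|$ is square integrable, the clearing prices in $\Theta$ of the convexified market formed by $n$ independently drawn consumers satisfy the conclusion of \Cref{cor:clt}.
\end{corollary}

\begin{proof}
The map $H_\mu$ is single-valued and $p=d$, so \Cref{ass:GE} holds with $N\equiv\{0\}$.
\end{proof}

By \eqref{eq:dim}, ties of positive mass are also allowed, provided that $\dim\Sigma_j\leq d-j$ for all $j$.

Debreu's finiteness theorem \cite{Debreu} assumes continuously differentiable demand. It was extended to almost everywhere differentiable demand that preserves null sets \cite{Rader}, and to finitely many definable consumers \cite{BlumeZame}. For a continuum of consumers with nonconvex preferences, the classical approach seeks conditions on $\mu$ under which mean demand is smooth \cite{Trockel}. In \Cref{cor:market}, where genericity refers to the supply, mean demand may be as singular as the Cantor function.

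\subsection{Rest points under parameter-dependent laws}

Let $\Theta\subset\R^p$ be compact, convex and definable. Suppose that an individual with features $s\sim\mu$ responds to the model $\theta$ by presenting the features $r(\theta,s)$. The data law $\mu_\theta$ is then the image of $\mu$ under $r(\theta,\cdot)$ \cite{Perdomo}. Given an update direction $a(\theta,\cdot)\in\R^p$, consider
\[
\dot\theta\in v-V(\theta)-N_\Theta(\theta),\qquad V(\theta):=\int a(\theta,\cdot)\dd\mu_\theta .
\]
Existence of trajectories for mean fields of this kind is discussed in \cite[Section~4.3]{Le}. The field $V$ is in general not a gradient, even when $a$ is one. The response $r$ typically jumps where a manipulation of the features becomes profitable.

Assume that $r$ and $a$ are definable, and that $g(\theta,s):=a(\theta,r(\theta,s))$ has a finite integrable envelope and satisfies \eqref{eq:ascont}. Then $V$ is continuous, and rest points exist for every $v$ by Brouwer's theorem. By \Cref{cor:GE}, for almost every $v$ there are finitely many of them. When $\mu$ is replaced by a law $\nu$ with $\Delta(\nu,\mu)$ small, and $V$ by $H_\nu$, the set of rest points moves by $O(\Delta(\nu,\mu))$ in Hausdorff distance. This requires neither convexity of a loss nor a bound on the sensitivity of $\theta\mapsto\mu_\theta$.

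\end{document}
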